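# Edit Tree Weighting and the Limits of Tracking Context Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of coding a source whose context model is edited locally as time passes. When the model is a complete context tree, we determine the minimax redundancy to within $O(\log\log n)$ bits per parameter. It is attained by a sequential meta-algorithm, Edit Tree Weighting. When the model instead predicts from the longest matching context, a source with $m$ time-limited rules can still be described in $O(m\log n)$ bits, but computation becomes the obstacle. We give a polynomial time coder with redundancy $\tilde O(\min\{m^2,m^{3/4}n^{1/2}\})$ on every sequence, so its redundancy per symbol vanishes for $m\le n^{2/3-\varepsilon}$. Under a hardness assumption for noisy sparse parities, every polynomial time coder loses a constant number of bits per symbol at $m=n^{2/3+\varepsilon}$. Under the planted clique conjecture, the exponent in $m^2$ is optimal for $m\le n^{1/4}$.

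## 1 Introduction

A statistical compressor keeps one parameter for each of many contexts, and on real data these parameters seldom change together. A few contexts acquire new statistics while the rest keep their old ones. A good coder should pay only for what has changed.

The classical theory of piecewise stationary sources assumes that everything changes at once. Merhav [14] showed that each change point then costs $\log n$ bits, and each parameter of each segment $\frac12\log n$ bits. Weighting over a transition diagram [21, 18] achieves this in quadratic time, and reduced diagrams [10] give up a logarithmic factor in exchange for speed. The Partition Tree Weighting (PTW) method of Veness, White, Bowling and György [20] makes the same trade using a tree structured prior. All of these methods restart their base model at a change.

The best compression results in [20] came from a different arrangement, with a separate copy of PTW at each node of Context Tree Switching [19]. Its authors left open a redundancy analysis for piecewise stationary Markov sources. Since that arrangement lets contexts change independently, it raises a broader question: how well can any efficient coder follow a context model that is being edited?

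In this paper we show that the answer depends on whether contexts inherit parameters from one another.

For complete trees, where they do not, efficiency costs essentially nothing. Specialist methods [9, 1] can already give each context its own change points, but they pay for a shared change point once per affected context. Edit Tree Weighting pays for it once, and matches a lower bound that holds for all coders (Theorem 1).

For *backoff* models, which predict from the longest matching context as prediction suffix trees do [17], one edit can affect many scattered contexts. The table shows the resulting picture for $m=n^\alpha$ rules.

| Coder | Redundancy bound | Bound is $o(n)$ for |
|---|---|---|
| Exponential time | $O(m\log n)$ | $\alpha<1$ |
| PTW over Context Tree Weighting | $\tilde O(m^2)$ | $\alpha<1/2$ |
| Theorem 2, polynomial time | $\tilde O(\min\{m^2,m^{3/4}n^{1/2}\})$ | $\alpha<2/3$ |

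Theorem 3 shows that $2/3$ is the exact threshold for efficient universal coding. Theorem 4 shows that for $\alpha\le1/4$, no efficient coder improves on PTW by a power of $n$. These two lower bounds are conditional, and they apply to off-line compressors as well as sequential ones.

Several ingredients come from earlier work.

- Edit Tree Weighting combines specialists [9] with the capital insurance of Dawid et al. [6]. Its product over contexts resembles the multi-sensor statistic of Xie and Siegmund [23].
- Theorem 2 uses a matrix exponential potential of the kind found in [12, 8, 13], and a square root decomposition in the spirit of Overmars and Yap [15].
- Theorem 3 draws on Feige's passage from parities to conjunctions [7] and on Pătraşcu's correspondence between rectangles and butterfly graphs [16].

The closest hardness results that we know of are those of Daniely et al. [5] for sparse halfspaces, and of Assos et al. [4] for recurring comparators in online convex optimization.

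## 2 Background

**Sources and Redundancy.** The data is a binary string $x=x_{1:n}$, with $x_t=0$ for $t\le0$. Logarithms are to base 2 unless written $\ln$. A *coder* is a nonnegative function $q$ with $\sum_xq(x)\le1$. Its redundancy on $x$ with respect to a source $\mu$ is $\log\mu(x)-\log q(x)$. Its expected redundancy is the mean of this quantity under $\mu$.

A coder is *efficient* if $\log q(x)$ can be computed to within one bit in time polynomial in $n$. By Kraft's inequality, this covers every uniquely decodable code with a polynomial time encoder. The notation $\tilde O$ hides powers of $\log n$.

**Contexts and Segments.** Fix a depth $1\le D=O(\log n)$, and write $K=2^D$ and $d=\lceil\log n\rceil$. A *context* is a binary string of length at most $D$. It is *active* at time $t$ if it is a suffix of $x_{t-D:t-1}$. A context *extends* each of its suffixes.

A *segment* is an interval of times. The *dyadic* segments are the nodes of the complete partition tree on $\{1,\dots,2^d\}$. Every segment is a disjoint union of at most $2d$ dyadic segments.

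**Rules.** A *rule* is a triple $(s,I,\theta)$ consisting of a context, a segment and a parameter in $[0,1]$. It is *alive* at the times in $I$. It *applies* when it is alive and $s$ is active, and it then proposes probability $\theta$ for a one.

**Known Bounds.** We use three published facts.

- On $\ell\ge1$ symbols, the KT estimator has redundancy at most $\frac12\log\ell+1$ with respect to every memoryless source [22].
- Context Tree Weighting (CTW) has redundancy $O(L\log n)$ with respect to every stationary tree source with $L$ leaves [22].
- Suppose that time is cut into $r$ segments, and that a base model has redundancy at most $g$ on each of their subsegments. Then PTW has redundancy $O(r(g+1)\log n)$ [20, Proposition 1 and Lemma 2].

## 3 Edit Tree Weighting

Edit Tree Weighting (ETW) takes as input a sequential base model $\rho$ that assigns positive probabilities. Copies of $\rho$ predict the symbols that occur in individual contexts.

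### 3.1 Model Class

**Definition 1.** A *tiled source* is a set of rules such that, at every time and for every past, exactly one rule applies. That rule gives the distribution of the next symbol. The class $\mathcal T(E,S)$ contains the tiled sources in which at most $E$ rules begin after time 1, and these begin at no more than $S$ distinct times.

The contexts alive at any time are the leaves of a complete context tree. Changing a parameter creates one new rule, splitting a leaf creates two, and collapsing a subtree of any size creates one.

### 3.2 Coding Distribution

Rules that begin together may end at different times, which prevents the usual recursion for a Bayesian mixture. We avoid this difficulty by weighting only over beginnings.

Write $q_t$ for the coder's prediction at time $t$. For every time $\tau$ and context $s$, start a copy of $\rho$ at time $\tau$ and feed it the symbols at which $s$ is active. Denote its current prediction by $\rho_{\tau,s}$, and define

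$$B_{\tau,s}(t)=\prod_{\substack{\tau\le u\le t\\ s\text{ active at }u}}\frac{\rho_{\tau,s}(x_u)}{q_u(x_u)},\qquad g_{\tau,s}(t)=\log\max_{\tau-1\le u\le t}B_{\tau,s}(u)\ge0 .$$

Thus $g_{\tau,s}$ is the largest lead that this copy has ever had over the coder. Dropping subscripts, set $L(\tau-1)=1$ and

$$L(t)=L(t-1)+\frac{B(t)-B(t-1)}{2+\lfloor g(t-1)\rfloor}.\tag{1}$$

The first lemma says that $L$ retains almost all of the largest lead, whatever happens later.

**Lemma 1.** For all $t\ge\tau-1$, we have $L(t)\ge2^{g(t)-1}/(g(t)+2)^2$.

*Proof.* For $j\ge0$, let $B^{(j)}$ be the process $B$ frozen at the first time it is at least $2^j$. Then
$$L=\sum_{j\ge0}\frac{B^{(j)}}{(j+1)(j+2)}.$$
Indeed, both sides start at 1, and the terms not yet frozen have total weight $1/(2+\lfloor g\rfloor)$. Now keep only the term $j=\lfloor g(t)\rfloor$. ∎

A *patch at time $\tau$* is a set $U$ of contexts, none extending another, one of which is active at $\tau$. For $p\in\{1,\frac12,\dots,2^{-D}\}$, let $Z_p=\sum_Up^{|U|}$, where the sum is over these patches. Our prior is

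$$\pi_\tau(U)=\frac1{D+1}\sum_p\frac{p^{|U|}}{Z_p}.$$

There are $D+1$ active contexts and fewer than $2K$ contexts in all, so $Z_p\le(D+1)p(1+p)^{2K}$. Hence, for each such $p$,

$$-\log\pi_\tau(U)\le(|U|-1)\log\tfrac1p+2\log(D+1)+3pK.\tag{2}$$

Put $\Phi_\tau(t)=1$ for $t<\tau$, and otherwise define it, together with the total potential, by

$$\Phi_\tau(t)=\sum_U\pi_\tau(U)\prod_{s\in U}L_{\tau,s}(t),\qquad \Phi(t)=n\Phi_1(t)+\sum_{\tau=2}^n\Phi_\tau(t).$$

At most one member of a patch is active at any time, so at most one factor of each product changes in a step. By (1),

$$\Phi(t)-\Phi(t-1)=\sum_{\tau\le t}\ \sum_{s\text{ active at }t}\lambda_{\tau,s}\left(\frac{\rho_{\tau,s}(x_t)}{q_t(x_t)}-1\right),
\qquad
\lambda_{\tau,s}=\frac{\partial\Phi}{\partial L_{\tau,s}}\cdot\frac{B_{\tau,s}}{2+\lfloor g_{\tau,s}\rfloor}.$$

The weights $\lambda_{\tau,s}$ use the values of $L$, $B$ and $g$ at time $t-1$. They are positive and are known before $x_t$ is seen. ETW predicts

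$$q_t=\frac{\sum\lambda_{\tau,s}\,\rho_{\tau,s}}{\sum\lambda_{\tau,s}}.\tag{3}$$

With this choice, $\Phi(t)=2n-1$ at all times and on every sequence.

### 3.3 Algorithm

For fixed $\tau$ and $p$, the sum $\sum_Up^{|U|}\prod_{s\in U}L_{\tau,s}$ is the value at the root of the recursion

$$F_s=\begin{cases}pL_{\tau,s}+F_{0s}F_{1s},&|s|<D,\\ pL_{\tau,s}+\mathbf 1[s\ne x_{\tau-D:\tau-1}],&|s|=D.\end{cases}$$

Its derivative with respect to $L_{\tau,s}$ is $p$ times the product of $F$ over the siblings of the nodes on the path to $s$. The value of an unvisited subtree depends only on its height, and can be precomputed.

**Algorithm 1.** For $t=1,\dots,n$:

1. Open a new tree for $\tau=t$.
2. For every $\tau\le t$ and every $p$, descend the active path and accumulate the weights $\lambda_{\tau,s}$.
3. Code $x_t$ using (3).
4. Update the base models and $B,L,g,F$ along the active paths.

Each symbol takes $O(nD^2)$ arithmetic operations and $O(nD)$ base model updates. Up to logarithmic factors, this is the cost of the transition diagram for a single memoryless source.

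### 3.4 Theoretical Properties

We first compare ETW with a coder that knows the context and segment of every rule.

Fix $x$ and a tiled source, and discard the rules that never apply. Divide the others into groups $0,\dots,r$, so that the rules in each group begin at the same time. Let $U_i$ be the set of contexts in group $i$, and let $\tau_i$ be the first time that one of its rules applies. Then $U_i$ is a patch at time $\tau_i$. The times $\tau_i$ are distinct, and we number the groups so that $\tau_0=1$. Write $x[\varrho]$ for the subsequence to which a rule $\varrho$ applies.

**Proposition 1.** Suppose that there are at most $m$ rules, and that
$$A\ge1+r\log\frac{2n}r-\sum_{i=0}^r\log\pi_{\tau_i}(U_i),$$
where the middle term is zero if $r=0$. Then
$$-\log q(x)\le\sum_\varrho-\log\rho(x[\varrho])+A+m+2m\log(12+2A/m).$$

*Proof.* Consider a rule $\varrho$ in group $i$ with context $s$. At the end of its segment, $B_{\tau_i,s}$ equals $\rho(x[\varrho])$ divided by the product of the coder's probabilities for the same symbols. Therefore
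$$\sum_\varrho\log\rho(x[\varrho])-\log q(x)\le G:=\sum_i\sum_{s\in U_i}g_{\tau_i,s}(n).$$

Since $\Phi(n)<2n$, we have $\Phi_1(n)\le2$ and $\prod_{i\ge1}\Phi_{\tau_i}(n)\le(2n/r)^r$. Keeping only the term $U_i$ of each $\Phi_{\tau_i}$ gives $\sum_i\sum_{s\in U_i}\log L_{\tau_i,s}(n)\le A$. Lemma 1 and Jensen's inequality now give
$$G\le A+m+2m\log(2+G/m).$$
As $2\log(2+y)\le y/2+4$ for $y\ge0$, it follows that $G/m\le2A/m+10$. Substituting this on the right finishes the proof. ∎

The next result shows that this bound is the best possible to first order. The algorithm needs no knowledge of $E$ or $S$.

**Theorem 1.** Let $1\le S\le E\le SK$ and $m=K+E\le n$, and define
$$R=\frac m2\log\frac nm+S\log\frac nE+(E-S)\log\frac{\min\{SK,n\}}E .$$

(a) With the KT base model, ETW has redundancy at most $R+O(m\log\log n)$ on every sequence, with respect to every source in $\mathcal T(E,S)$.

(b) Every coder has expected redundancy at least $R-O(m\log\log n)$ for some source in $\mathcal T(E,S)$.

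*Proof.* We prove (a) here and (b) in Appendix A. We will repeatedly use that $y\log(ea/y)$ is increasing for $0<y\le a$.

By concavity, the KT estimators together cost at most $\frac m2\log\frac nm+O(m)$. Let group 0 consist of the rules that begin at time 1. By (2) with $p=1$, it contributes $O(K)$ to $A$.

Suppose that $SK>n$. Put each later rule in a group of its own, and take $p=1/K$. These groups contribute at most $E\log(n/E)+O(E\log\log n)$.

Suppose instead that $SK\le n$. Group the later rules by starting time, and take $E/(SK)\le p<2E/(SK)$. The resulting $r\le S$ groups contribute at most
$$r\log\frac{2np}r+E\log\frac1p+O(E\log\log n).$$
Since $S\le2np$, this is at most
$$S\log\frac nS+(E-S)\log\frac{SK}E+O(E\log\log n).$$
Moreover, $S\log(n/S)\le S\log(n/E)+E$.

In both cases $A=O(m\log n)$, so Proposition 1 gives the claim. ∎

## 4 Backoff Sources

### 4.1 Model Class

We now allow rules to overlap.

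**Definition 2.** A *backoff source* is a set of rules such that at least one rule always applies, and rules with the same context have disjoint segments. The next symbol is drawn according to the applicable rule with the longest context. The class $\mathcal B(m)$ contains the backoff sources with at most $m$ rules.

Clipping the parameters to $[1/n,1-1/n]$ and rounding them to multiples of $n^{-2}$ increases any code length by $O(1)$. A uniform mixture of the $n^{O(m)}$ resulting sources therefore has redundancy $O(m\log n)$.

Partitioning does much worse. If the rule for the empty context changes $m$ times while $m$ scattered exceptions persist, then every change affects every gap between the exceptions. In general, the endpoints of the rules cut time into at most $2m+1$ segments, on each of which the source is a tree with at most $mD+1$ leaves. Thus PTW over CTW has redundancy $\tilde O(m^2)$.

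To improve on this, we use coarser pieces on which the source has rank two. Work in a space with one coordinate for each context and one for each dyadic segment. Let $\mathbf a_t$ be the indicator vector of the contexts active at $t$, and let $\mathbf b_t$ be that of the dyadic segments containing $t$. A *box* is a pair $(s,J)$ of a context and a dyadic segment. It is *awake* when $s$ is active and $t\in J$.

**Lemma 2.** Let $\mu\in\mathcal B(m)$ have parameters in $[1/n,1-1/n]$, with $n\ge3$. Let $z^*_t$ be the natural log-odds of its prediction at time $t$. There is a family of boxes, exactly one of which is awake at any time, with the following property. Each box has vectors $u,u'$ supported on contexts and $v,v'$ supported on segments such that, whenever it is awake,
$$z_t^*=\langle u,\mathbf a_t\rangle\langle v,\mathbf b_t\rangle+\langle u',\mathbf a_t\rangle\langle v',\mathbf b_t\rangle,$$
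and these four inner products have magnitude at most $\ln n$. The squared norms of all the vectors sum to $\tilde O(m^{3/2})$.

*Proof.* Let $m_s$ count the rules whose contexts strictly extend $s$. The contexts with $m_s>\sqrt m$ are closed under taking suffixes, and there are at most $\sqrt m$ of each length. They are therefore the internal nodes of a complete tree whose leaf set $\mathcal F$ has at most $D\sqrt m+1$ members. Each $s\in\mathcal F$ has $m_s\le\sqrt m$, and $\sum_{s\in\mathcal F}m_s\le m$.

For each $s\in\mathcal F$, cut time at the endpoints of its $m_s$ rules, and cut each piece into dyadic segments $J$. This gives at most $2d(2m+|\mathcal F|)=\tilde O(m)$ boxes.

Let $f_s(t)$ be the log-odds of the longest rule alive at $t$ whose context is a suffix of $s$, or zero if there is none. This function has at most $2m$ jumps.

Within a box $(s,J)$, the set $\mathcal R$ of living rules that strictly extend $s$ is fixed. Choose the vectors as follows.

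- Let $u$ be $1$ at $s$, and $-1$ at each member of $\mathcal R$ that extends no other member. Then $\langle u,\mathbf a_t\rangle$ indicates that no rule of $\mathcal R$ applies.
- Partition $J$ into dyadic segments on which $f_s$ is constant, and let $v$ list these values. Then $\langle v,\mathbf b_t\rangle=f_s(t)$.
- At each member of $\mathcal R$, let $u'$ be its log-odds minus that of the longest other member it extends, if there is one. Then $\langle u',\mathbf a_t\rangle$ telescopes to the log-odds of the longest applicable member, and is zero if none applies.
- Let $v'$ be the unit vector at $J$.

This gives the stated identity. In each box, $u$, $u'$ and $v'$ have squared norm $\tilde O(\sqrt m)$, for a total of $\tilde O(m^{3/2})$. If $f_s$ has $j$ jumps inside $J$, then $\|v\|^2=\tilde O(1+j)$. The vectors $v$ thus contribute $\tilde O(m+m|\mathcal F|)=\tilde O(m^{3/2})$. ∎

### 4.2 Coding Distribution

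Put $X_t=\mathbf a_t\mathbf b_t^\top+\mathbf b_t\mathbf a_t^\top$ and $h=D+d+1$, so that $\|X_t\|\le h$. For every box and every rate $\eta\in\{2^{-j}/(2h):0\le j\le d\}$, keep a symmetric matrix $H$, initially zero. Let $M=n^{O(1)}$ be the sum of the dimensions of these matrices.

At time $t$, sum over the awake boxes and all rates to obtain
$$z_t=\frac1M\sum\eta\operatorname{tr}(e^HX_t),\qquad q_t(1)=\frac1{1+e^{-z_t}}.\tag{4}$$
After seeing $x_t$, set $r_t=x_t-q_t(1)$, and add $\eta r_tX_t-\eta^2r_t^2X_t^2$ to each of the matrices just used.

### 4.3 Theoretical Properties

**Theorem 2.** There is a deterministic, efficient, sequential coder whose redundancy, for every $m$, every $\mu\in\mathcal B(m)$ and every sequence, is
$$\tilde O\big(\min\{m^2,\ m^{3/4}n^{1/2}\}\big).$$

*Proof.* Take the equal mixture of (4), PTW over CTW, and the uniform distribution. It suffices to prove the second bound for (4) when $m^{3/2}\le n$. We may assume that the parameters of $\mu$ have been clipped.

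Let $\Psi_t=M^{-1}\sum\operatorname{tr}e^H$, summed over all matrices, so that $\Psi_0=1$. The Golden–Thompson inequality states that $\operatorname{tr}e^{H+Y}\le\operatorname{tr}(e^He^Y)$ for symmetric $H$ and $Y$. Together with $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, it gives
$$\Psi_t\le\Psi_{t-1}+r_tz_t.\tag{5}$$
Hence $\sum_tr_tz_t\ge-1$. Also $r_tz_t\le|z_t|/(1+e^{|z_t|})\le1$, so $\Psi_t\le n+1$. Every eigenvalue of every $H$ is therefore at most $\Lambda=\ln(M(n+1))$.

By convexity of the logistic loss, the redundancy in nats is at most
$$\sum_tr_t(z_t^*-z_t)\le1+\sum_tr_tz_t^*.$$

Take a box from Lemma 2 and one of its two pairs $(u,v)$. Put $y=u+v$, and expand the inequality $y^\top Hy\le\Lambda\|y\|^2$ for the final matrix with rate $\eta$. Summing over the times at which the box is awake, we get
$$2\sum_tr_t\langle u,\mathbf a_t\rangle\langle v,\mathbf b_t\rangle\le\frac{\Lambda\|y\|^2}\eta+\eta\sum_ty^\top X_t^2y .$$
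Since $\mathbf a_t$ and $\mathbf b_t$ are orthogonal,
$$y^\top X_t^2y=\|\mathbf b_t\|^2\langle u,\mathbf a_t\rangle^2+\|\mathbf a_t\|^2\langle v,\mathbf b_t\rangle^2\le2h\ln^2n.$$
Exactly one box of the family is awake at each time. Summing over boxes and pairs thus bounds the redundancy by $\tilde O(m^{3/2}/\eta+\eta n)$. Choose $\eta$ within a factor of two of $m^{3/4}n^{-1/2}/(2h)$.

Finally, all the matrices have polynomial size and norm. Inequality (5) holds for any $r_t\in[-1,1]$, so rounding errors do not compound, and inverse polynomial precision suffices. ∎

**The threshold is exact.** Our lower bound uses a weak form of the sparse noisy parity assumption of Applebaum et al. [3], which follows Alekhnovich [2].

**Hypothesis 1.** Fix $k$ and $\delta>0$. Let $A_N$ be a sequence of matrices over $\mathbb F_2$, with at most $N$ rows and $k$ ones in each row, such that no nonempty set of at most $N^\delta$ rows sums to zero. Let $y$ be uniform, and let $e$ have independent Bernoulli$(1/4)$ entries. Then circuits of size polynomial in $N$ distinguish $A_Ny+e$ from a uniform vector only with advantage $o(1)$.

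**Theorem 3.** Assume Hypothesis 1, and let $D\ge\log n$. For every $\alpha>2/3$ there is a $c>0$ with the following property. For every efficient coder and all large $n$, there are a sequence and a source in $\mathcal B(n^\alpha)$ for which the redundancy is at least $cn$.

We first describe the construction. Fix an even $k\ge4$ with $(k+2)/(3k/2-1)<\alpha$. Let $w$ be the largest integer for which $b=2^w$ and $N=b^{3k/2-1}$ satisfy $(k+1)N\le n$. Then $N=\Theta(n)$.

The sequence consists of *frames* $j=0,\dots,N-1$, followed by fair bits. Each frame holds $k$ independent fair *carrier* bits and then one *label* bit. We attach two strings of digits to frame $j$.

- Its *time digits* are the leading $k$ digits of $j$, written in base $b$ with $3k/2-1$ digits.
- Its *context digits* are the $kw$ carrier bits that precede its label, read from newest to oldest and cut into $k$ words of $w$ bits.

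For $1\le i\le k$, the *cell* of the frame in layer $i$ consists of $i$, its first $i$ context digits, and its first $k+1-i$ time digits. Each layer has $b^{k+1}$ cells. Call a nonempty set of frames *even* if every cell belongs to an even number of them.

**Lemma 3.** For large $n$, there is a set $\mathcal G$ of frames, determined by the carrier bits, that contains no even set of size at most $b^{1/3}$. The expected number of frames outside $\mathcal G$ is $O(wN/b)$.

*Proof.* Remove the first $w$ frames. Among the others, remove each frame whose first context digit equals that of another at distance less than $w$. Two windows of $w$ fair bits at different offsets agree with probability $1/b$. So far we have removed at most $w+2wN/b$ frames on average.

Let $Q$ be a minimal even set of remaining frames, with $|Q|=r$. By minimality, $Q$ is connected under the relation of sharing a cell. All its frames therefore have the same first context digit, and so they are at distance at least $w$ from one another.

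Let $C_i$ and $T_i$ count the distinct length $i$ prefixes of the context digits and of the time digits in $Q$. Form a bipartite graph on the context prefixes of length $i$ and the time prefixes of length $k+1-i$, whose edges are the occupied cells of layer $i$. It has at most $r/2$ edges, because $Q$ is even.

This graph is connected. Indeed, frames that share a cell in a layer at most $i$ have the same time vertex, while frames that share a cell in a layer at least $i$ have the same context vertex. Consequently,
$$C_i+T_{k+1-i}\le r/2+1\qquad(1\le i\le k).\tag{6}$$

List the frames of $Q$ in any order. For the $a$-th frame, record an earlier one with which it shares the longest prefix of time digits, and the length $\ell_a$ of that prefix. Do the same for context digits, obtaining $\ell'_a$, and set $\ell_1=\ell_1'=0$. Then $\sum_iT_i=\sum_a(k-\ell_a)$, and likewise for $C_i$. By (6),
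$$\sum_a(\ell_a+\ell_a')\ge\tfrac32kr-k.$$

There are at most $(r(k+1))^{2r}$ records. For a given record, at most $N^rb^{-\sum\ell_a}$ lists of frames have matching time digits. Frames at distance at least $w$ have independent uniform context digits, so each relevant list matches the rest of the record with probability at most $b^{-\sum\ell'_a}$. For $r\le b^{1/3}$ and large $n$, the expected number of minimal even sets of size $r$ is thus at most
$$(r(k+1))^{2r}N^rb^{k-3kr/2}=b^k\left(\frac{r^2(k+1)^2}b\right)^r\le b^k2^{-r}.$$
Remove all members of these sets. On average this removes at most $2b^k\le2N/b$ further frames. ∎

*Proof of Theorem 3.* Give every cell an independent fair bit, and call this vector $y$. Label each frame of $\mathcal G$ with the parity of the bits of its $k$ cells, flipped independently with probability $1/4$. Give all other frames fair labels. Let $x$ be the resulting sequence.

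We first show that efficient coders save almost nothing. For each value of the carrier bits, the incidence matrix between $\mathcal G$ and the cells meets the conditions of Hypothesis 1, by Lemma 3. The carrier bits and the other fair bits can be hard-wired into a circuit. Hence polynomial size circuits distinguish $x$ from a uniform string only with advantage $o(1)$. On a uniform string, $n+\log q(x)\ge\log n$ has probability at most $1/n$. For an efficient coder, our sequence therefore satisfies
$$n+\log q(x)\le\log n+2\tag{7}$$
with probability $1-o(1)$.

Next we build a backoff source $\mu_y$ that saves a constant fraction. A cell in layer $i$ determines a segment, consisting of the frames with its time prefix. It also specifies the $iw$ most recent carrier bits at a label position. Filling in the intervening label bits in all possible ways gives at most $b$ contexts. Their common length increases with $i$ and is at most $(k+1)w\le\log n$. Let $\beta=2^{-k-1}/(k+1)$, and place rules on these contexts and segments as follows.

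- Every cell of layer 1 predicts its bit in $y$ with probability $(1+\beta)/2$.
- A cell of a later layer has rules only if its bit in $y$ is 1, and their parameter is $1/2$.

One more rule, with parameter $1/2$, covers the final fair bits. The total is at most $kb^{k+2}+1\le n^\alpha$ rules.

Write $2\mu_y(x_t\mid x_{<t})=1+\beta\xi_t$, where $\xi_t\in\{0,\pm1\}$. Consider for a moment the sequence in which *every* frame has a noisy parity label. At a carrier position, $\mathbb E\xi_t=0$, since the bit is independent of $y$ and of the past. At a label, the bits of layers $2,\dots,k$ are all zero with probability $2^{1-k}$. In that case layer 1 is the longest match, and it is right with probability $3/4$. Otherwise $\xi_t=0$. Thus $\mathbb E\xi_t=2^{-k}$ at every label.

Our sequence differs from this one in $O(wN/b)$ labels on average, and each of them affects $O(w)$ terms. Since $\ln(1+\beta\xi)\ge\beta\xi-\beta^2$,
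$$\mathbb E\ln\big(2^n\mu_y(x)\big)\ge N\big(\beta2^{-k}-(k+1)\beta^2\big)-o(N)=\beta2^{-k-1}N-o(N).$$
The variable on the left is at most $n$. With probability bounded away from zero, it therefore exceeds a fixed positive multiple of $n$. Some such outcome also satisfies (7), which proves the theorem. ∎

Part of this conclusion needs no assumption. By Lemma 3, any set of at most $b^{1/3}$ bits of $x$ is uniformly distributed. Suppose that the predicted probabilities of a sequential coder are polynomials of degree at most $b^{1/3}-1=n^{\Omega(1)}$ in the past bits. Then $\mathbb E[2q_t(x_t)]=1$, so by Jensen's inequality the coder saves nothing on average. Its worst case redundancy is then $\Omega(n)$ unconditionally.

**Few rules.** At the other end of the range, a more familiar assumption suffices, and the difficulty already arises on data drawn from the source itself.

**Hypothesis 2 (planted clique).** For each fixed $0<\gamma<1/2$, no randomized polynomial time algorithm distinguishes $G(N,1/2)$ from the same graph with a random planted clique of size $\lceil N^\gamma\rceil$, with error probability tending to zero.

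**Theorem 4.** Assume Hypothesis 2, and let $D\ge\log n$, $0<\alpha\le1/4$ and $\varepsilon>0$. No efficient coder has expected redundancy at most $n^{2\alpha-\varepsilon}$ for all sources in $\mathcal B(n^\alpha)$ and all large $n$.

The proof is given in Appendix A.

## 5 Applications

**Piecewise Stationary Markov Sources.** Consider a binary Markov source with $K$ states that changes $S$ times, with $E$ parameter replacements in total. Theorem 1 gives the following extension of Merhav's formula.

**Corollary 1.** For fixed $K$, $E$ and $S$, the minimax redundancy of $\mathcal T(E,S)$, both in expectation and in the worst case, is
$$\left(\frac{K+E}2+S\right)\log n+O(\log\log n),$$
and ETW attains it.

For comparison, the coefficient is $K(S+1)/2+S$ if the whole model is restarted at each change. It is $(K+E)/2+E$ if each context locates its own changes.

**Sparse Trees.** When the trees have far fewer than $2^D$ leaves, we can put every rule in its own group and take $p=1/K$ in Proposition 1.

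**Corollary 2.** With respect to any tiled source with $m\le n$ rules, ETW with the KT base model has redundancy at most $\frac32m\log\frac nm+O(m\log\log n)$.

For complete trees, then, the redundancy per symbol vanishes with $n^\alpha$ rules for every $\alpha<1$. Under Hypothesis 1, letting the rules overlap lowers this threshold to $2/3$ for efficient coders.

## 6 Extensions and Future Work

Theorems 2 to 4 determine the redundancy exponent of efficient coders for $\alpha\le1/4$ and for $\alpha>2/3$. The exponent in between remains open. Theorem 3 concerns individual sequences, and the threshold for expected redundancy may be higher.

Hypothesis 1 is needed only for the matrices of Lemma 3. As stated, it is stronger than the corresponding assumption for uniformly random sparse matrices, and we do not know a reduction from that case.

Our coders are also much slower than PTW. It would be useful to achieve their guarantees in nearly linear time.

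## 7 Conclusion

This paper has studied the coding of context models that change by local edits. For complete trees, Edit Tree Weighting attains the minimax redundancy to within $O(\log\log n)$ bits per parameter. For backoff models, a matrix weighting scheme raises the number of rules that can be tracked efficiently from about $n^{1/2}$ to about $n^{2/3}$. Under the stated assumptions, no efficient coder goes further, and with at most $n^{1/4}$ rules Partition Tree Weighting already has the best possible exponent.

## Appendix A. Supplementary Proofs

### Proof of Theorem 1(b)

We construct a large family of sources that can be identified from their output. Assume that $n$ is large, and put $P=d^5$. Note that $D\le d$, since $K\le n$.

*Reductions.* If $n/m<192P$, then $R=O(m\log\log n)$ and there is nothing to prove. So assume $n/m\ge192P$.

If $SK>n/(12P)$, replace $S$ by $\lfloor n/(12PK)\rfloor$. This shrinks the class, preserves $1\le S\le E\le SK$, and lowers $R$ by at most $O(E\log P)$. So assume also that $SK\le n/(12P)$.

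*The family.* Let $W=\lfloor n/(6S)\rfloor$, so that $W\ge n/(12S)\ge PK$. Starting at time $\lceil n/3\rceil$, lay out $S$ consecutive pairs of windows of length $W$. Each pair is a *change window* followed by a *quiet window*.

All contexts will have length $D$. Fix integers $e_i\in\{\lfloor E/S\rfloor,\lceil E/S\rceil\}$ with sum $E$, and put
$$\ell=\max\Big\{1,\Big\lfloor\frac K{4\lceil E/S\rceil}\Big\rfloor\Big\}\ge\frac{SK}{16E},\qquad\delta=\frac1{8d}.$$
A source in the family is specified by three kinds of choices.

1. For each $i$, choose a set $U_i$ of $e_i$ contexts, disjoint from the previous $\ell-1$ sets. At least $\max\{3K/4,e_i\}$ contexts are available, so there are at least $(SK/(3E))^{e_i}$ choices.
2. Choose the time $\tau_i$ at which the contexts of $U_i$ change, from a grid of spacing $\Delta=\lceil4PKS/E\rceil$ in the $i$-th change window. There are at least $W/\Delta\ge nE/(60PKS^2)$ choices.
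3. Choose each of the $m$ parameters from a grid of spacing $\gamma=170d\sqrt{m/n}$. The successive parameters of a context alternate between $[\frac12+\delta,\frac12+2\delta]$ and $[\frac12-2\delta,\frac12-\delta]$, starting with the former. There are at least $\delta/\gamma$ choices for each.

If $V$ is the size of the family, then
$$\log V\ge\frac m2\log\frac nm+S\log\frac nS+(E-S)\log\frac{SK}E-O(m\log d)\ge R-O(m\log d).$$

*Typical sequences.* Split $U_i$ into the contexts whose parameters jump up and those whose parameters jump down. Let $U_i'$ be the larger part, taking the former in case of a tie. Then $|U_i'|\ge E/(4S)$.

Consider all pairs $(U,I)$ in which $U$ is a single context or some $U_i'$, and $I$ is a segment with $|I||U|\ge PK$. Call $x$ *typical* if, for every such pair, $U$ is visited during $I$, and the frequency of ones at these visits is within
$$6d\sqrt{K/(|I||U|)}\tag{8}$$
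of the average of the true parameters at the visits.

Given any past, each string of $D$ bits has probability at least $(1-4\delta)^D/K\ge1/(2K)$. The multiples of $d$ in $I$ that exceed $d$ have disjoint context windows, and there are at least $|I|/(2d)$ of them. By the Chernoff bound, the number $\nu$ of visits is at least $|I||U|/(8dK)$, except with probability $e^{-P/(32d)}$.

By the Azuma–Hoeffding inequality and a union bound over $\nu$, the frequency is within $2\sqrt{d/\nu}$ of the average, except with probability $2ne^{-8d}$. There are at most $n^3$ pairs, so $x$ is typical with probability at least $1-n^{-2}$.

*Identification.* Suppose that $x$ is typical for two sources in the family. The bound (8) is always less than $\delta$. The quiet windows therefore show on which side of $1/2$ each parameter lies, so the two sources have the same sets $U_i$.

Given these sets, each rule is known to be alive throughout a segment of length at least $\min\{\ell W,n/4\}\ge nK/(192m)$. On that segment (8) is less than $\gamma/2$, so the parameters agree.

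Finally, suppose that the two values of $\tau_i$ differ. The segment between them has length at least $\Delta\ge PK/|U_i'|$. On it, the two sources place the parameters of $U_i'$ on opposite sides of $1/2$, which is impossible. Hence the sources coincide.

The typical sets are thus disjoint, and in particular $\log V\le n$. Any coder gives one of them mass at most $1/V$. By the log-sum inequality, its expected redundancy for that source is at least $(1-n^{-2})\log V-1\ge\log V-2$. ∎

### Proof of Theorem 4

Suppose that such a coder $q$ exists. We may assume $\varepsilon<\alpha$. Put $\gamma=2\alpha-\varepsilon/2<1/2$ and $\kappa=\lceil N^\gamma\rceil$.

Given a graph on $N$ vertices, choose $b=2^w$ with $N/4<b\le N/2$. Let $A$ be the adjacency matrix between two fixed disjoint sets of $b$ vertices. Without a planted clique, $A$ is uniform. With one, it is uniform except for an all-ones submatrix $U\times V$. With probability $1-o(1)$, both $|U|$ and $|V|$ lie between $\kappa/8$ and $\kappa$.

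*The reduction.* Set $n=b^2$, so that $\kappa=\Theta(n^{\alpha-\varepsilon/4})$. Identify the rows with the contexts of length $w$, and the columns with $b$ consecutive blocks of $b$ times each.

We expand each entry into a tape of bits, using a mixture device as in [11]. Let $r=w^3$ and $\beta=1/(2r)$. Let $P_0$ be uniform on $\{0,1\}^r$, and let $P_1$ be the law of $r$ independent Bernoulli$((1+\beta)/2)$ bits. Then $P_1\le2P_0$.

For an entry equal to one, draw a tape from $P_1$. For an entry equal to zero, draw it from $2P_0-P_1$ by rejection sampling. A uniform entry gives a tape with law $P_0$, and a planted entry gives one with law $P_1$.

Generate $x_t$ by reading the next unused bit from the tape of the current context and block. If that tape is exhausted, use a fair bit. Report a clique if the computed value of $n+\log q(x)$ is at least $\log n$.

*Without a clique.* The sequence is uniform, so we report a clique with probability at most $2/n$.

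*With a clique.* Fix $U$ and $V$ of the sizes above. Let $\mu$ be the source with parameter $(1+\beta)/2$ on $U\times V$ and $1/2$ elsewhere.

This is a backoff source. The empty context needs at most $2|V|+1$ rules to follow the blocks of $V$. We add a permanent rule with parameter $1/2$ at each shortest context of length at most $w$ that is not a suffix of a member of $U$. There are at most $w|U|$ of these, so $\mu\in\mathcal B(n^\alpha)$ for large $n$.

The generated sequence can be coupled with a sample from $\mu$ so that they agree until a tape is exhausted. Under $\mu$, given any past, each string of $w$ bits has probability between $1/(2b)$ and $2/b$. A tape can be exhausted only if it has at least $w^2$ visits at times $t>w$ in a single residue class modulo $w$. The probability that this happens to any tape is at most $b^2w\,2^{w^2}/(w^2)!=o(1)$. We may therefore work under $\mu$.

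A Chernoff bound over the multiples of $w$ shows that $U\times V$ is visited $\Omega(\kappa^2/w)$ times with probability $1-o(1)$. The successive visits contribute independent terms $\ln(1\pm\beta)$ to $\ln(2^n\mu(x))$, each with mean at least $\beta^2/2$. By Hoeffding's inequality, the first $j$ terms sum to less than $j\beta^2/4$ with probability at most $e^{-j\beta^2/72}$. A union bound over $j$ shows that, with probability $1-o(1)$,
$$n+\log\mu(x)=\Omega(\beta^2\kappa^2/w)\ge n^{2\alpha-\varepsilon/2-o(1)}.$$

Let $Z=\log\mu(x)-\log q(x)$. Its negative part has mean at most $\mathbb E\log(1+q/\mu)\le1$, so its positive part has mean at most $n^{2\alpha-\varepsilon}+1$. By Markov's inequality, $Z\le n^{2\alpha-3\varepsilon/4}$ with probability $1-o(1)$. We therefore report a clique with probability $1-o(1)$, contradicting Hypothesis 2. ∎
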